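\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\title{A Wiener Criterion and Sharp Explicit Bounds\\ for Optimal Dividends under Solvency Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an insurer that chooses its volume of business, its reinsurance and its dividends under a solvency rule. The available risks are arbitrary L\'evy processes without upward jumps. We assume that an authorized position may be scaled down, and that it stays authorized when the reserve grows. A static optimization attaches to each reserve $x$ an exponent $\gamma(x)\in[0,1]$. When the value function $V$ is finite, we prove that $V(0+)=0$ if and only if $\int_0^1\gamma(x)\,dx/x=\infty$. For a single risk and a bounded nondecreasing volume limit $N(x)$, this test is explicit in the L\'evy triplet. The limit $N$ gives $V(0+)=0$ for every risk if and only if $\int_0^1dx/N(x)=\infty$. A limit equal to $x\log^p(1/x)$ near zero does so for every risk of unbounded variation if and only if $p\le2$. If the rule also has nonincreasing returns to scale, then, for every positive discount rate, $V(x)$ lies between $U(x)=x\exp\int_x^\infty(1-\gamma(s))\,ds/s$ and $eU(x)$. The constant $e$ is best possible.
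\end{abstract}

\section{Preliminaries}

The shareholders of an insurance company value it by the largest expected discounted dividend that it can pay before ruin. The supervisor limits the business that may be written with a given reserve. We ask how the value depends on this limit and, in particular, which limits prevent a vanishing investment from having a positive value.

For Brownian reserves, such values can often be computed. Jeanblanc-Picqu\'e and Shiryaev (1995) solved the dividend problem for a Brownian motion with drift. H\o jgaard and Taksar (1999) added a choice of exposure,
\[
dX_t=n_t(c\,dt+\sigma\,dW_t)-dL_t,\qquad 0\le n_t\le1,
\]
where $L$ is the cumulative dividend. Asmussen et al.\ (2000) treated excess-of-loss reinsurance, and Paulsen (2003) imposed a solvency restriction on the payments.

With jumps and no control of the risk, the value is expressed through scale functions (Avram et al.\ (2007), Loeffen (2008)), and can be approximated by fitting the claim law (Egami and Yamazaki (2010), Avram et al.\ (2021)). Once reinsurance is controlled, the available description is a nonlocal Hamilton--Jacobi--Bellman inequality, which is usually solved numerically (Azcue and Muler (2005), Mnif and Sulem (2005)).

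Goreac (2008) pointed out that $V(0+)>0$ in the model of Mnif and Sulem, because a company with almost no capital may still collect a full premium. He therefore tied the number of contracts to the reserve, $n_t=aX_{t-}$. For large discount rates, he proved that the new value function is Lipschitz, vanishes at zero, and is the unique continuous viscosity solution with linear growth of the associated inequality. This leaves two questions. Which solvency rules give $V(0+)=0$? How large is $V$ when the discount rate is small enough for the business to be worth running?

The present paper answers both for a company whose reserve has no upward jumps and which may scale down its position. The claims may have any law and infinite activity, and the family of reinsurance treaties is arbitrary. Everything is expressed by one function $\gamma$. Up to a truncation at $1$, $\gamma(x)$ is the smallest Cram\'er-type root among the positions authorized at reserve $x$, measured in units of $x$. No dynamic problem has to be solved to find it.

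Our first result is a boundary test of Wiener type. If the rule is monotone in the reserve and $V$ is finite, then
\[
V(0+)=0\iff\int_0^1\frac{\gamma(x)}x\,dx=\infty .
\]
It has an unexpected consequence. At fixed volume, a risk of unbounded variation started from zero is ruined at once (Rogozin (1968)). We exhibit such a risk for which the freedom to vary the volume in $[0,1]$ gives $V(0+)>0$. Among the volume limits $x\log^p(1/x)$, exactly those with $p\le2$ exclude this phenomenon.

Our second result concerns all reserves. If the rule also has nonincreasing returns to scale, as Goreac's proportional limit does, then
\[
U(x)\le V(x)\le e\,U(x),\qquad U(x)=x\exp\left(\int_x^\infty\frac{1-\gamma(s)}s\,ds\right).
\]
This decides when $V$ is finite and when it is Lipschitz. The constant $e$ cannot be lowered. The proof gives a finer explicit upper bound, which is the exact value in a class of Brownian models containing that of H\o jgaard and Taksar. We do not identify an exactly optimal strategy in the presence of jumps.

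The closest earlier idea is the local adjustment coefficient of Asmussen and Nielsen (1995). They integrate a frozen Lundberg root to obtain a one-sided bound for the ruin probability of an uncontrolled reserve. Our lower bound is a multiplicative, controlled analogue of theirs. The strategies behind it are classical: constant proportions for reaching a goal (Browne (1997)), possibly above a floor (Black and Perold (1992)). Pointwise optimization under wealth-dependent risk limits also appears in Pirvu and \v Zitkovi\'c (2009), for long-run growth. To our knowledge, the matching upper bound and the boundary test are new.

Section 2 shows why the Lipschitz framework has to be left. Section 3 sets up the general problem. The criterion at zero and its explicit forms are proved in Section 4, and the two-sided bound in Section 5. The last section treats sharpness, Brownian reserves and Goreac's model.

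\section{The limits of the Lipschitz framework. A counter example}

In Goreac (2008), a company with $n_t$ contracts and retention $u_t\ge\underline u$ has the reserve
\begin{equation}\label{G}
dX_t=n_tp(u_t)\,dt-\int f(n_t,y\wedge u_t)\,\mu(dt,dy)-dL_t,\qquad 0\le n_t\le aX_{t-}.
\end{equation}
Here $\mu$ is a Poisson random measure with intensity $\beta\,dt\,G(dy)$, and we write $Y$ for a claim with law $G$. The function $f$ is continuous, nondecreasing in each variable, convex in the first one, and zero when either variable is zero. With $\nu=E f(1,Y)\in(0,\infty)$, loadings $0\le k_1<k_2$ and a solvency constant $\zeta_0>0$,
\[
p(u)=(1+k_1)\beta\nu-(1+k_2)\beta E f(1,(Y-u)^+),\qquad a=\frac1{\zeta_0\nu}.
\]
Thus $p$ increases to $\bar p=(1+k_1)\beta\nu$. We take $n$ and $u$ predictable, and claims are settled before dividends. Goreac imposes $n_t=aX_{t-}$. The two observations below hold with or without this equality.

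Suppose first that the discount rate satisfies $r\ge a\bar p=(1+k_1)\beta/\zeta_0$. Then $e^{-rt}X_t^++\int_{[0,t]}e^{-rs}dL_s$ is nonincreasing up to the ruin time $\tau$. Hence $V(x)=x$, and immediate liquidation is optimal. Goreac's Lipschitz estimate assumes $r>2a\bar p$, so it concerns this case only.

Suppose now that $r<k_1\beta/\zeta_0$. Fix $u$ with $\alpha=a(p(u)-\beta\nu)>r$, and fix $T>0$. Hold $aX_{t-}$ contracts, pay nothing before $T$, and liquidate at $T$. If $axe^{a\bar pT}\le1$, then $n_t\le1$ on $[0,T]$, so $f(n_t,y\wedge u)\le n_tf(1,y)$. The function $h(t)=E[X_t;\,t<\tau]$ therefore satisfies $h'\ge\alpha h$, and $V(x)\ge xe^{(\alpha-r)T}$. Since $T$ is arbitrary,
\[
\lim_{x\downarrow0}V(x)/x=\infty .
\]
A sufficiently profitable company thus has no Lipschitz value function.

\section{The insurance problem with a general solvency rule}

We fix $r>0$. A \emph{portfolio} is the triplet $k=(c,\sigma,\Pi)$ of a L\'evy process $Z$ without upward jumps, which represents premiums less claims, net of reinsurance. Here $c\in\R$, $\sigma\ge0$, and $\Pi$ is a measure on $(0,\infty)$ integrating $z^2\wedge1$. The generator is
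\[
A_k\varphi(x)=c\varphi'(x)+\frac{\sigma^2}2\varphi''(x)+\int\big[\varphi(x-z)-\varphi(x)+z1_{\{z\le1\}}\varphi'(x)\big]\Pi(dz).
\]
It is defined if $\varphi$ is Borel, bounded on $(-\infty,x]$ and twice differentiable at $x$. For $\lambda\ge0$ we denote by $\lambda k$ the triplet of $\lambda Z$, so that $A_{\lambda k}\varphi(x)=A_k[\varphi(x+\lambda\,\cdot)](0)$. For two such functions, the formula for $A_k$ gives
\begin{equation}\label{tan}
\left.\begin{array}{l}\varphi\le\chi\text{ on }(-\infty,x],\\ \varphi(x)=\chi(x),\ \varphi'(x)=\chi'(x)\end{array}\right\}\ \Longrightarrow\ A_k\varphi(x)\le A_k\chi(x).
\end{equation}

A \emph{solvency rule} assigns to each $x>0$ a nonempty set $\K(x)$ of authorized portfolios. The following condition is in force throughout.

\begin{assum}\textbf{(S1)}
For $x\le x'$ and $0\le\lambda\le1$, we have $\K(x)\subset\K(x')$ and $\lambda\K(x)\subset\K(x)$.
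\end{assum}

The second inclusion says that the company may keep only a share of an authorized position. It excludes a company which cannot reduce its volume and has only costly reinsurance. From Section 5 on, we also require nonincreasing returns to scale.

\begin{assum}\textbf{(S2)}
For $x>0$ and $0<\lambda\le1$, we have $\lambda\K(x)\subset\K(\lambda x)$.
\end{assum}

The simplest example is a single risk $k$ with a volume limit $N\ge0$:
\begin{equation}\label{single}
\K(x)=\{nk:\ 0\le n\le N(x)\}.
\end{equation}
It satisfies (S1) if $N$ is nondecreasing, and (S2) if $N(x)/x$ is nonincreasing. Both conditions hold for $\K(x)=\{k\in\K:\varrho(k)\le x\}$, where $\K$ is any family closed under scaling down and $\varrho$ is a positively homogeneous capital requirement, such as Value-at-Risk or Expected Shortfall. Model \eqref{G} is put in this form in Section 6.

A \emph{strategy} for the initial capital $x>0$ consists of a filtered probability space satisfying the usual conditions, a semimartingale $R$ with $R_0=0$, and an adapted, c\`adl\`ag, nondecreasing process $L$ with $L_{0-}=0$. Put
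\[
X_t=x+R_t-L_t,\qquad X_{0-}=x,\qquad \tau=\inf\{t\ge0:X_t\le0\}.
\]
We require that $\Delta L_t\le(X_{t-}+\Delta R_t)^+$. We also require that the characteristics of $R$ (Jacod and Shiryaev (2003), Chapter II) be absolutely continuous in time, that their density $k_t$ be a portfolio, and that $k_t\in\K(X_{t-})$, $dt\,dP$-a.e.\ on $\{t<\tau\}$. The value function is
\[
V(x)=\sup E\int_{[0,\tau]}e^{-rt}\,dL_t .
\]
Since a dividend may be paid at time $0$, $V$ is nondecreasing and $V(x)\ge x$.

We now define the exponent. For a portfolio $k$ and $g>0$, let
\begin{align*}
\kappa_k(g)&=A_k\big[(1+\cdot)_+^g\big](0)\\
&=cg-\frac{\sigma^2}2g(1-g)+\int\big[(1-z)_+^g-1+gz1_{\{z\le1\}}\big]\Pi(dz).
\end{align*}
This function is finite and convex, and $\kappa_k(0+)=-\Pi([1,\infty))\le0$. The equation $\kappa_k(g)=r$ therefore has at most one positive root. We call it $\Gamma(k)$, with $\Gamma(k)=\infty$ if there is none. Then $\kappa_k<r$ on $(0,\Gamma(k))$ and $\kappa_k>r$ on $(\Gamma(k),\infty)$. The \emph{local exponent} of the rule is
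\begin{equation}\label{gamma}
\gamma(x)=1\wedge\inf_{k\in\K(x)}\Gamma(k/x).
\end{equation}
In particular, when $\gamma(x)>0$,
\begin{equation}\label{root}
\kappa_{k/x}(\gamma(x))\le r\quad\text{for all }k\in\K(x).
\end{equation}

\begin{prop}\label{mono}
For every portfolio $k$ and $K\ge1$, we have $\Gamma(k/K)\le K\Gamma(k)$. The function $\gamma(x)/x$ is nonincreasing. Under (S2), $\gamma$ is nondecreasing.
\end{prop}

\begin{proof}
Bernoulli's inequality gives $(1+w)_+^g\le(1+w/K)_+^{Kg}$, and the two sides are tangent at $w=0$. By \eqref{tan}, $\kappa_k(g)\le\kappa_{k/K}(Kg)$, which is the first assertion. As $\K(x)\subset\K(Kx)$, it follows that $\gamma(Kx)\le K\gamma(x)$. Finally, (S2) says that the sets $\K(x)/x$ decrease with $x$.
\end{proof}

The next two lemmas are the only probabilistic tools needed in Sections 4 and 5.

\begin{lem}\label{verif}
Let $0<b\le\infty$. Let $\varphi:\R\to[0,\infty)$ be nondecreasing, and of class $C^2$ on a neighbourhood of $[0,\infty)$. Suppose that
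\[
\varphi'(x)\ge1,\qquad A_k\varphi(x)\le r\varphi(x)\qquad(0<x<b,\ k\in\K(x)).
\]
If $b<\infty$, suppose also that $V(b)\le\varphi(b)$. Then $V\le\varphi$ on $(0,b)$.
\end{lem}

\begin{proof}
Take a strategy for $x<b$. Let $T=\inf\{t:X_t\ge b\}$ and $S=T\wedge\tau$. Up to $S$, the reserve can leave $[0,\infty)$ only by a final jump. It\^o's formula and compensation of the jumps of $R$ therefore give, for $t\le S$,
\begin{align*}
e^{-rt}\varphi(X_t)={}&\varphi(x)+M_t+\int_0^te^{-rs}(A_{k_s}\varphi-r\varphi)(X_{s-})\,ds\\
&-\int_0^te^{-rs}\varphi'(X_{s-})\,dL^c_s+\sum_{0\le s\le t}e^{-rs}\big[\varphi(X_s)-\varphi(X_s+\Delta L_s)\big],
\end{align*}
where $M$ is a local martingale starting from $0$. The first integral is nonpositive. If $\Delta L_s>0$, then $0\le X_s\le X_s+\Delta L_s\le b$. So the second line is at most $-\int_{[0,t]}e^{-rs}dL_s$. In particular $M_{\cdot\wedge S}\ge-\varphi(x)$ is a supermartingale, and Fatou's lemma yields
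\[
E\int_{[0,S]}e^{-rs}dL_s+E\big[e^{-rT}\varphi(X_T);\,T<\tau\big]\le\varphi(x).
\]
This suffices if $P(T<\tau)=0$. Otherwise $X_T=b$ on $\{T<\tau\}$, because there are no upward jumps. Consider the probability with density proportional to $e^{-rT}1_{\{T<\tau\}}$. This density is $\mathcal F_T$-measurable, so it leaves the characteristics after $T$ unchanged. The increments of $(R,L)$ after $T$ then form a strategy for $b$. The dividends paid after $T$ thus contribute at most $V(b)E[e^{-rT};T<\tau]$, and the assertion follows.
\end{proof}

\begin{lem}\label{prop}
Let $0\le\ell<b$, and let $k$ be a portfolio with $g=\Gamma(k)<\infty$. Suppose that $(x-\ell)k\in\K(x)$ for $\ell<x\le b$. Then
\[
V(x)\ge\Big(\frac{x-\ell}{b-\ell}\Big)^gV(b)\quad(\ell<x<b),\qquad V(b)\ge\frac{b-\ell}g .
\]
\end{lem}

\begin{proof}
Let $Z$ have triplet $k$, and let $\hat\tau$ be the first time at which $\Delta Z\le-1$. Before $\hat\tau$, the stochastic exponential of $Z$ equals $e^{\Lambda}$, where $\Lambda$ is a L\'evy process without upward jumps, independent of $\hat\tau$. The L\'evy--Khintchine formula gives $E[e^{g\Lambda_t};t<\hat\tau]=e^{t\kappa_k(g)}=e^{rt}$. Hence $e^{g\Lambda_t-rt}1_{\{t<\hat\tau\}}$ is a martingale. It is bounded up to $T_s=\inf\{t:\Lambda_t\ge s\}$, so
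\begin{equation}\label{pass}
E[e^{-rT_s};\,T_s<\hat\tau]=e^{-gs},\qquad s>0.
\end{equation}
For the first inequality, follow $dX=(X_--\ell)\,dZ$ until $X$ reaches $b$, and then start an independent copy of any strategy for $b$. If $\hat\tau$ comes first, liquidate whatever is left. Now apply \eqref{pass} with $e^s=(b-\ell)/(x-\ell)$.

For the second, let $\bar\Lambda$ be the running maximum of $\Lambda$, which is continuous. Before $\hat\tau$, the process $X=\ell+(b-\ell)e^{\Lambda-\bar\Lambda}$ satisfies $dX=(X_--\ell)\,dZ-(b-\ell)\,d\bar\Lambda$. By \eqref{pass}, the dividends $(b-\ell)\bar\Lambda$ have the value $(b-\ell)\int_0^\infty e^{-gs}ds$.
\end{proof}

\section{The Wiener Criterion}

\begin{thm}\label{wiener}
Assume (S1), and suppose that $V$ is finite. Then
\[
V(0+)=0\iff\int_0^1\frac{\gamma(x)}x\,dx=\infty .
\]
\end{thm}

\begin{proof}
By Proposition \ref{mono}, $\gamma(2x)/2\le\int_x^{2x}\gamma(s)\,ds/s\le\gamma(x)$. So the integral converges if and only if $\sum_{j\ge1}\gamma(2^{-j})$ does.

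\textbf{(a)} Suppose that the series converges. Let $\ell=2^{-j}$, with $j$ large enough that $\gamma(\ell)<1$. For $k\in\K(\ell)$ and $\ell<x\le4\ell$, (S1) gives $(x-\ell)k/(3\ell)\in\K(x)$. Moreover $\Gamma(k/(3\ell))\le3\Gamma(k/\ell)$. We apply Lemma \ref{prop} to $k/(3\ell)$ and optimize over $k$, to get
\[
V(2\ell)\ge27^{-\gamma(\ell)}V(4\ell).
\]
Iterating this inequality shows that $V(0+)>0$.

\textbf{(b)} Suppose that the series diverges. The monotone function $\gamma(x)/x$ is not integrable at $0$, so $x/\gamma(x)\to0$. For small $b$, put $g=\gamma(b)\in(0,1]$ and
\[
\varphi(x)=C\Big(\frac{x+b}{2b}\Big)_+^g,\qquad C=\max\{V(b),2b/g\}.
\]
Then $\varphi(b)\ge V(b)$ and $\varphi'\ge1$ on $(0,b)$. If $0<x<b$ and $k\in\K(x)$, the portfolio $k'=\frac b{x+b}k$ belongs to $\K(b)$. By \eqref{root},
\[
A_k\varphi(x)=\varphi(x)\,\kappa_{k'/b}(g)\le r\varphi(x).
\]
Lemma \ref{verif} now gives
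\[
V(b/2)\le(3/4)^{\gamma(b)}\max\{V(b),2b/\gamma(b)\}.
\]
If $V(0+)$ were positive, the maximum would equal $V(b)$ for all small $b$. Iteration would then give $V(2^{-j})\to0$, a contradiction.
\end{proof}

\begin{rem}
The absence of upward jumps is needed. Take for $Z$ a standard Poisson process, with $N\equiv1$. Clearly $V(0+)>0$. Yet the analogue of \eqref{gamma} is $\log(1+r)/\log(1+1/x)$ for small $x$, and its integral diverges.
\end{rem}

For a single risk $k=(c,\sigma,\Pi)$, the criterion can be read off the triplet. For $y>0$, put $\bar\Pi(y)=\Pi([y,\infty))$ and
\[
d(y)=c+\int z\big(1_{\{z\le1\}}-1_{\{z<y\}}\big)\Pi(dz),\qquad v(y)=\sigma^2+\int_{(0,y)}z^2\,\Pi(dz).
\]
These are the mean and the variance of $Z_1$ after the claims of size at least $y$ have been removed. Define
\[
\theta(y)=\frac{y\,(r+\bar\Pi(y))}{\big(d(y)-v(y)/(4y)\big)^+}\in(0,\infty],\qquad \Theta(y)=1\wedge\inf_{y'\ge y}\theta(y'),
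\]
and $\Theta(\infty)=1$.

\begin{thm}\label{test}
In the model \eqref{single}, let $N$ be bounded and nondecreasing. Then $V$ is finite, and
\[
V(0+)=0\iff\int_0^1\Theta\Big(\frac x{N(x)}\Big)\frac{dx}x=\infty .
\]
\end{thm}

\begin{proof}
For $y\ge1$ we have $\kappa_{k/y}(1)\le c/y$. Hence Lemma \ref{verif} applies with $b=\infty$ to $\varphi(x)=(x+C)_+$, where $C=1+(1+c^+/r)\sup N$. So $V$ is finite.

Here $\gamma(x)=1\wedge\inf\{\Gamma(k/y):y\ge x/N(x)\}$. It is enough to prove that
\begin{equation}\label{two}
\Gamma(k/y)\ge\theta(y)\wedge\tfrac12,\qquad\Gamma(k/(4y))\le4\theta(y).
\end{equation}
Indeed, $\gamma(x)/\Theta(x/N(x))$ then lies in $[1/2,4]$, and Theorem \ref{wiener} applies. We write
\begin{align*}
A_k\varphi(0)={}&d(y)\varphi'(0)+\frac{\sigma^2}2\varphi''(0)+\int_{(0,y)}\big[\varphi(-z)-\varphi(0)+z\varphi'(0)\big]\Pi(dz)\\
&+\int_{[y,\infty)}\big[\varphi(-z)-\varphi(0)\big]\Pi(dz).
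\end{align*}
For $0<g\le1/2$ and $0\le w<1$, we have $(1-w)^g-1+gw\le-gw^2/4$. Consequently
\[
\kappa_{k/y}(g)\le\frac gy\Big(d(y)-\frac{v(y)}{4y}\Big)-\bar\Pi(y),
\]
which is at most $r$ if $g\le\theta(y)$. For $g>0$ and $0\le w\le1/4$, we have $(1-w)^g\ge1+g\log(1-w)\ge1-gw-gw^2$. Consequently
\[
\kappa_{k/(4y)}(g)\ge\frac g{4y}\Big(d(y)-\frac{v(y)}{4y}\Big)-\bar\Pi(y).
\]
If $\theta(y)$ is finite, the right side equals $r$ at $g=4\theta(y)$. This proves \eqref{two}.
\end{proof}

A supervisor has to choose $N$ without knowing the risk. We can now say which choices work. Recall that $Z$ has bounded variation if and only if $\sigma=0$ and $\int_0^1\bar\Pi(y)\,dy<\infty$.

\begin{thm}\label{rules}
In the model \eqref{single}, let $N$ be bounded and nondecreasing.

(i) If $\int_0^1dx/N(x)=\infty$, then $V(0+)=0$ for every risk. Otherwise, $V(0+)>0$ for every compound Poisson risk with a positive premium rate.

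(ii) Let $N(x)=x\log^p(1/x)$ near $0$, with $0<p\le2$. Then $V(0+)=0$ for every risk of unbounded variation.

(iii) Let $z_j=2^{-j!}$, $c=1$, $\sigma=0$ and $\Pi=\sum_{j\ge1}z_j^{-1}\delta_{z_j}$. This risk has unbounded variation. It gives $V(0+)>0$ whenever $N(x)\ge x\log^p(1/x)$ near $0$ for some $p>2$, and in particular when $N\equiv1$.
\end{thm}

\begin{proof}
(i) We have $d(y)\le c^++\bar\Pi(y)$. With $C_0=1+c^+/r$, this gives
\begin{equation}\label{lin}
\theta(y)\ge y/C_0\quad\text{for all }y>0.
\end{equation}
Suppose that $V(0+)>0$. By Theorem \ref{test}, the function $\min\{1/x,1/(C_0N(x))\}$ is integrable at $0$. Being nonincreasing, it is $o(1/x)$, so it equals $1/(C_0N(x))$ near $0$. Thus $1/N$ is integrable on $(0,1)$.

For a compound Poisson risk, $\bar\Pi$ is bounded, $v(y)/y\to0$ as $y\to0$, and $d(0+)$ is the premium rate. If this rate is positive, then $\Theta(y)\le Cy$ for all $y$, and the second assertion follows.

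(ii) For $N(x)=x\log^p(1/x)$, the substitution $y=\log^{-p}(1/x)$ turns the test into
\begin{equation}\label{ptest}
V(0+)>0\iff\int_0^1\Theta(y)\,y^{-1-1/p}\,dy<\infty .
\end{equation}
Suppose that $V(0+)>0$ and $p\le2$. Then $\int_0^1\Theta(t^2)t^{-2}dt<\infty$. As $\Theta$ is nondecreasing, also $\Theta(t^2)=o(t)$. We show that $Z$ has bounded variation.

By dominated convergence, $yd(y)\to0$ as $y\to0$. If $\sigma>0$, then $\theta=\infty$ near $0$, and \eqref{lin} gives $\Theta(0+)>0$. Hence $\sigma=0$.

For $0<y<1$, put
\[
F(y)=r+\bar\Pi(y),\qquad I(y)=c^++\int_y^1F(s)\,ds,\qquad w(y)=y+\frac{I(y)}{F(y)}.
\]
With $\tilde\Pi=\Pi+r\delta_1$, we have $F(y)=\tilde\Pi([y,\infty))$ and
\[
w(y)=\frac{c^+}{F(y)}+\frac1{F(y)}\int_{[y,\infty)}(z\wedge1)\,\tilde\Pi(dz).
\]
The last term is the mean of $z\wedge1$ given $z\ge y$. So $w$ is nondecreasing. The same formula gives $d\le wF$, whence $\theta(y)\ge y/w(y)$.

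For small $t$, choose $y\ge t^2$ with $\theta(y)\le2\Theta(t^2)$. By \eqref{lin}, $y\le2C_0\Theta(t^2)\le t$. Therefore
\[
w(t)\ge w(y)\ge\frac y{\theta(y)}\ge\frac{t^2}{2\Theta(t^2)}\ge2t .
\]
For almost all small $t$ we obtain
\[
-\frac{I'(t)}{I(t)}=\frac1{w(t)-t}\le\frac{4\Theta(t^2)}{t^2}.
\]
The right side is integrable. Hence $I(0+)<\infty$, and $Z$ has bounded variation.

(iii) We have $\int z^2\,\Pi(dz)=\sum z_j<\infty$ and $\int z\,\Pi(dz)=\infty$. For $z_{j+1}<y\le z_j$,
\[
\bar\Pi(y)\le2/z_j,\qquad d(y)=1+j,\qquad v(y)\le2z_{j+1}<2y,
\]
so that $\theta(y)\le(r+2)y/z_j$. For $j\ge2$ we may also let $y'\downarrow z_j$ in the definition of $\Theta$. This gives
\[
\Theta(y)\le(r+2)\min\{y/z_j,\ z_j/z_{j-1}\},\qquad z_{j+1}<y\le z_j .
\]
The contribution of this interval to \eqref{ptest} is at most
\[
C\,z_j^{1-2/p}z_{j-1}^{1/p-1}\le C\,z_{j-1}^{\,j(1-2/p)-1},
\]
where $C$ depends only on $p$ and $r$. These terms are summable when $p>2$. Finally, the integrand of Theorem \ref{test} does not increase when $N$ is enlarged.
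\end{proof}

\section{The Comparison with an explicit function}

In this section we assume (S1) and (S2). By Proposition \ref{mono}, $\gamma$ is locally Lipschitz on $(0,\infty)$ and $0\le\gamma'(x)\le\gamma(x)/x$ almost everywhere. It is either positive everywhere or identically zero. We put $\gamma_0=\gamma(0+)$ and
\begin{equation}\label{U}
U(x)=x\exp\left(\int_x^\infty\frac{1-\gamma(s)}s\,ds\right)\in[x,\infty].
\end{equation}
If $U$ is finite, then $\gamma>0$ and $U'(x)=\gamma(x)U(x)/x$. Moreover $\gamma(x)\to1$ and $U(x)/x\to1$ as $x\to\infty$.

The function $U$ lies above the power function tangent to it at any point, which is the wrong side for an upper bound through \eqref{tan}. We therefore translate these power functions to the left and rescale them, so that they become nested. The construction is modelled on the nesting of osculating curves in the Tait--Kneser theorem (see Ghys et al.\ (2013)).

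\begin{lem}\label{psi}
Suppose that $U$ is finite. The relations
\begin{equation}\label{Psi}
\xi(y)=\int_0^y\Big(1-\frac{s\gamma'(s)}{\gamma(s)}\Big)ds,\qquad\Psi(\xi(y))=e^{1-\gamma(y)}U(y)\quad\text{if }\xi(y)>0,
\end{equation}
define a function $\Psi$ on $(0,\infty)$. We extend it by $0$ on $(-\infty,0]$. It has the following properties.

(i) On $(0,\infty)$, $\Psi$ is differentiable, $\Psi'$ is locally Lipschitz, and $\Psi'\ge1$. At $x=\xi(y)>0$,
\begin{equation}\label{der}
\Psi'(x)=\frac{\gamma(y)}y\Psi(x),\qquad\Psi''(x)=-\frac{\gamma(y)(1-\gamma(y))}{y^2}\Psi(x),
\end{equation}
where the second formula holds outside a countable set of $x$.

(ii) If $x=\xi(y)>0$, then $x\le y$ and
\[
\Psi(x')\le\Psi(x)\Big(1+\frac{x'-x}y\Big)_+^{\gamma(y)}\quad\text{for all }x'\le x.
\]

(iii) $\Psi\le e^{1-\gamma_0}U$ on $(0,\infty)$.
\end{lem}

\begin{proof}
Write $\omega(y)=\gamma(y)/y$ and $\eta=\gamma'/\omega$. Then $\omega$ is nonincreasing, $0\le\eta\le1$, and $\xi'=1-\eta$. So $\xi$ is continuous and nondecreasing, with $0\le\xi(y)\le y$. Also $\xi'=\gamma\,(1/\omega)'$. For $y\ge1$ this gives $\xi(y)\ge\gamma(1)\big(y-1/\gamma(1)\big)$. Thus $\xi$ takes every positive value.

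(i) Put $P=e^{1-\gamma}U$ and $D=\omega P$. These functions are locally Lipschitz. Using $U'=\omega U$ and $\omega'=-\omega(1-\eta)/y$, we find, almost everywhere,
\[
P'=D\,\xi',\qquad D'=-\frac{1-\gamma}y\,D\,\xi' .
\]
Hence $P$ and $D$ are constant wherever $\xi$ is constant, and $\Psi$ is well defined. The first identity shows that the difference quotients of $\Psi$ are averages of $D$, so $\Psi'(\xi(y))=D(y)$. The second shows that those of $\Psi'$ are averages of $-(1-\gamma)D/y$. Therefore $\Psi'$ is locally Lipschitz, and the formula for $\Psi''$ holds at every $x$ with a unique preimage under $\xi$. This excludes only countably many $x$. Finally, $D$ is nonincreasing and tends to $1$ at infinity, so $D\ge1$.

(ii) There is nothing to prove if $x'\le0$. Fix $x'>0$ and set
\[
q(s)=1+\frac{x'-\xi(s)}s>0,\qquad h(s)=P(s)\,q(s)^{\gamma(s)},\qquad s>0.
\]
Since $(sq)'=\eta$, we have $\gamma q'/q=\gamma'/q-\omega$. Since $P'/P=\omega-\gamma'$, it follows that
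\[
(\log h)'=\gamma'\Big(\log q+\frac1q-1\Big)\ge0\quad\text{a.e.}
\]
If $x'\le x=\xi(y)$, choose $y'\le y$ with $\xi(y')=x'$. Then $\Psi(x')=h(y')\le h(y)$, which is (ii).

(iii) For $x=\xi(y)>0$,
\[
\log\frac{\Psi(x)}{U(x)}=1-\gamma(y)+\int_x^y\omega\,ds=1-\gamma(x)+\int_x^y(1-\eta)\,\omega\,ds .
\]
Now $\int_x^y(1-\eta)\,ds=x-\xi(x)=\int_0^x\eta\,ds$. As in Steffensen's inequality, the monotonicity of $\omega$ gives
\[
\int_x^y(1-\eta)\,\omega\,ds\le\omega(x)\int_0^x\eta\,ds\le\int_0^x\eta\,\omega\,ds=\gamma(x)-\gamma_0 .
\]
This proves (iii).
\end{proof}

\begin{thm}\label{main}
Assume (S1) and (S2). For every $r>0$ and $x>0$,
\[
U(x)\le V(x)\le e^{1-\gamma_0}U(x)\le e\,U(x).
\]
If $U$ is finite, then $V/U$ is nonincreasing, and
\begin{equation}\label{fine}
\frac{U(x)}{\inf_{b\ge x}U'(b)}\le V(x)\le\Psi(x).
\end{equation}
\end{thm}

\begin{proof}
\textbf{(a)} We begin with the lower bounds. We claim that
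\begin{equation}\label{step}
V(x)\ge(x/b)^{\gamma(b)}V(b)\quad(0<x<b),\qquad V(b)\ge b/\gamma(b).
\end{equation}
If $k\in\K(b)$, then (S2) gives $xk/b\in\K(x)$ for $0<x\le b$. When $\gamma(b)<1$, we obtain \eqref{step} by applying Lemma \ref{prop} to $k/b$, with $\ell=0$, and optimizing over $k$. When $\gamma(b)=1$, the second inequality is trivial. The first then holds because, by (S2), a strategy $(R,L)$ for $b$ multiplied by $x/b$ is a strategy for $x$. This is the scaling argument of Goreac (2008).

We iterate \eqref{step} along a partition of $[x,b]$ and let its mesh tend to zero. The result is
\begin{equation}\label{int}
V(x)\ge V(b)\exp\left(-\int_x^b\frac{\gamma(s)}s\,ds\right).
\end{equation}
Using $V(b)\ge b$ and letting $b\to\infty$, we get $V\ge U$. This finishes the proof if $U$ is infinite. Otherwise, \eqref{int} says that $V/U$ is nonincreasing. By \eqref{step}, $V(b)/U(b)\ge1/U'(b)$, and the left inequality in \eqref{fine} follows.

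\textbf{(b)} We turn to the upper bounds, with $U$ finite. Let $x=\xi(y)>0$ lie outside the countable set of Lemma \ref{psi}, and let $k\in\K(x)$. Since $x\le y$, we have $k\in\K(y)$. By \eqref{der}, the two sides of Lemma \ref{psi}(ii) are tangent at $x'=x$. So \eqref{tan} and \eqref{root} give
\begin{equation}\label{super}
A_k\Psi(x)\le\Psi(x)\,\kappa_{k/y}(\gamma(y))\le r\Psi(x).
\end{equation}
Let $\rho$ be a smooth probability density supported in $[\varepsilon,2\varepsilon]$, and put $\varphi(x)=\int\Psi(x+s)\rho(s)\,ds$. This function is smooth, nonnegative and nondecreasing on $\R$, and $\varphi'\ge1$ on $(0,\infty)$.

Take any $x>0$ and $k\in\K(x)$. Then $k\in\K(x+s)$ for $s>0$. As $\Psi'$ is Lipschitz near $[x+\varepsilon,x+2\varepsilon]$, the integrand defining $A_k\Psi(x+s)$ is $O(z^2\wedge1)$, uniformly for $s\in[\varepsilon,2\varepsilon]$. Fubini's theorem and \eqref{super} yield
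\[
A_k\varphi(x)=\int A_k\Psi(x+s)\rho(s)\,ds\le r\varphi(x).
\]
By Lemma \ref{verif} with $b=\infty$, $V(x)\le\varphi(x)\le\Psi(x+2\varepsilon)$. We let $\varepsilon\to0$ and conclude with Lemma \ref{psi}(iii).
\end{proof}

\begin{cor}\label{tri}
Under (S1) and (S2), exactly one of the following cases occurs.

(i) $\gamma\equiv1$. Then $V(x)=x$.

(ii) $\int_1^\infty(1-\gamma(s))\,ds/s=\infty$. Then $V\equiv\infty$.

(iii) $\gamma_0<1$ and this integral converges. Then $V$ is finite, and $V(x)\sim CU(x)$ as $x\downarrow0$, for some $C\in[1,e^{1-\gamma_0}]$. In particular, $V$ varies regularly at $0$ with index $\gamma_0$, and $V(x)/x\to\infty$.

Thus, with the convention $V(0)=0$, the value function is Lipschitz on $[0,\infty)$ if and only if immediate liquidation is always optimal.
\end{cor}

\begin{proof}
The first two cases follow at once from Theorem \ref{main}. In the third, $V/U$ is bounded and monotone, and $xU'(x)/U(x)=\gamma(x)\to\gamma_0<1$.
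\end{proof}

\section{Particular cases}

The constant $1$ in Theorem \ref{main} is attained when $\gamma\equiv1$. We first show that the constant $e$ cannot be lowered, even if the claim law is fixed.

\begin{prop}
In the model \eqref{single}, assume (S1), (S2), $N(x)=1$ for large $x$, and $\bar c=EZ_1>0$. Then $V(x)/U(x)\to e$ as $r\downarrow0$, for every $x>0$.
\end{prop}

\begin{proof}
Let $\psi(s)=\log Ee^{sZ_1}$, and let $\Phi>0$ solve $\psi(\Phi)=r$. Then $r/\Phi\to\bar c$ as $r\downarrow0$. Since $(1+w/y)_+^g\le e^{gw/y}$, \eqref{tan} gives $\kappa_{k/y}(g)\le\psi(g/y)$. As $N\le1$, we deduce that $\gamma(s)\ge1\wedge\Phi s$. In particular $U$ is finite.

Fix $0<\varepsilon<1$ and put $b=\varepsilon/\Phi$. Then $b\to\infty$ and $rb\to\varepsilon\bar c$. For $0<g<1$, dominated convergence gives $b\,\kappa_{k/b}(g)\to g\bar c$. Hence $\limsup\gamma(b)\le\varepsilon$. On the other hand,
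\[
U'(b)\le\gamma(b)\exp\left(\int_b^{1/\Phi}\frac{1-\Phi s}s\,ds\right)=\frac{\gamma(b)}\varepsilon\,e^{\varepsilon-1}.
\]
By \eqref{fine}, $\liminf V(x)/U(x)\ge e^{1-\varepsilon}$. It remains to let $\varepsilon\to0$.
\end{proof}

Next, the bound $\Psi$ is exact for Brownian reserves when the authorized set does not depend on the reserve. That set need not be convex.

\begin{prop}
Let $\K(x)=\K$ for all $x$, where $\K$ is a compact set of portfolios $(c,\sigma,0)$, closed under scaling down. Suppose that $c\le C\sigma$ on $\K$ for some $C>0$. Then $V=\Psi$ on $(0,\infty)$.
\end{prop}

\begin{proof}
Both (S1) and (S2) hold. Put $b^*=\max_{\K}c/r$. Since $\kappa_{k/y}(1)=c/y$, we have $\gamma(y)<1$ exactly when $y<b^*$. So $U$ is finite. If $b^*=0$, then $V(x)=\Psi(x)=x$. Suppose that $b^*>0$.

For $0<g<1$ we have $\kappa_{k/y}(g)\le gC^2/(2(1-g))$. Hence $\gamma_0>0$. It follows that $\Psi(0+)=0$, and that $\hat b=\xi(b^*)$ is positive, since otherwise $\gamma$ would be proportional to $y$ on $(0,b^*)$. Also $\Psi'=1$ on $[\hat b,\infty)$.

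For $0<x\le\hat b$, let $y\le b^*$ be the smallest solution of $\xi(y)=x$. By compactness, we can choose $(c(x),\sigma(x),0)=k(x)\in\K$, measurably in $x$, with $\kappa_{k(x)/y}(\gamma(y))=r$. Then $C\sigma(x)\ge c(x)\ge ry\ge rx$. By \eqref{der}, $A_{k(x)}\Psi(x)=r\Psi(x)$ for almost every such $x$.

Let $0<\delta<x\le\hat b$. On $[\delta,\hat b]$ the coefficients $c(\cdot)$ and $\sigma(\cdot)$ are bounded, and $\sigma(\cdot)$ is bounded away from zero. So the corresponding diffusion, reflected at $\hat b$ by a process $L$ and stopped at the time $S$ when it hits $\delta$, exists in the weak sense. It\^o's formula for functions with Lipschitz derivative gives
\[
\Psi(x)=\Psi(\delta)Ee^{-rS}+E\int_0^Se^{-rt}dL_t\le\Psi(\delta)+V(x).
\]
Letting $\delta\to0$, we get $V\ge\Psi$ on $(0,\hat b]$. An initial payment of $x-\hat b$ extends this to $x>\hat b$. The reverse inequality is \eqref{fine}.
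\end{proof}

Finally, we return to the model \eqref{G}, with its constraint $0\le n_t\le aX_{t-}$. The largest expected profit rate under limited liability is
\[
m(x)=\sup_{0\le n\le ax,\ u\ge\underline u}\big\{np(u)-\beta E[x\wedge f(n,Y\wedge u)]\big\}.
\]

\begin{prop}
Theorem \ref{main} and Corollary \ref{tri} hold for the value function of \eqref{G}. The exponent $\gamma(x)$ is the smaller of $1$ and the infimum, over $0\le n\le ax$ and $u\ge\underline u$, of the positive roots $g$ of
\begin{equation}\label{Groot}
g\,\frac{np(u)}x+\beta E\Big(1-\frac{f(n,Y\wedge u)}x\Big)_+^g=r+\beta .
\end{equation}
We have $V(x)\equiv x$ if and only if $m(x)\le rx$ for all $x$. The value is finite if and only if
\[
\int_1^\infty\frac{(m(x)-rx)^+}{x^2}\,dx<\infty .
\]
If it is finite and is not the identity, it varies regularly at $0$ with an index $\gamma_0\in[r/(a\bar p),1)$.
\end{prop}

\begin{proof}
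Let $k(n,u)$ be the portfolio with premium rate $np(u)$ and claims $f(n,Y\wedge u)$ arriving at rate $\beta$. The rule
\[
\K(x)=\{\lambda k(n,u):\ 0\le\lambda\le1,\ n\ge0,\ \lambda n\le ax,\ u\ge\underline u\}
\]
satisfies (S1) and (S2). The portfolios $k(\lambda n,u)$ and $\lambda k(n,u)$ have the same premium rate, and convexity gives $f(\lambda n,\cdot)\le\lambda f(n,\cdot)$. So the infimum in \eqref{gamma} may be restricted to $\lambda=1$, which leads to \eqref{Groot}.

Every strategy for \eqref{G} is a strategy in the sense of Section 3, so the upper bounds apply. Conversely, the company can reproduce $\lambda k(n,u)$ up to ruin. It holds $\lambda n$ contracts and, at each claim, pays out the difference $\lambda f(n,\cdot)-f(\lambda n,\cdot)$, or all that is left if this is less. The constructions of Lemma \ref{prop} and the scaling in \eqref{step} can thus be carried out with the given measure $\mu$, with no smaller dividends. Hence part (a) of the proof of Theorem \ref{main} applies too.

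Write $\kappa$ and $\Gamma$ for the function and the root attached to $k(n,u)/x$, where $n\le ax$. The supremum of $\kappa(1)$ is $m(x)/x$, and $\Gamma<1$ exactly when $\kappa(1)>r$. In that case, convexity gives $r\le\Gamma\kappa(1)$. The expectation in \eqref{Groot} is nonincreasing in $g$, so also $\kappa(1)-r\le(1-\Gamma)a\bar p$. Taking suprema, we obtain
\[
\frac{(m(x)-rx)^+}{a\bar p\,x}\le1-\gamma(x)\le\frac{(m(x)-rx)^+}{rx}.
\]
Lastly, $\kappa(g)\le ga\bar p$ gives $\Gamma\ge r/(a\bar p)$. The remaining assertions now follow from Corollary \ref{tri}.
\end{proof}

\end{document}
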